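\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}

\title{\LARGE \bf Learning to Cache under Hidden Load:\\ Why Zipf Popularity Is a Hard Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache that sees only its hits can achieve bounded regret if it knows the shape of the popularity distribution. This guarantee assumes one request in every time slot, so that silence reveals a miss. We ask what happens when the request load is hidden and may vary arbitrarily. The answer depends on whether the $C$ most popular files have a \emph{replica}: another set of $C$ files whose popularities are in the same proportions. Without a replica, bounded regret is still achievable. With one, regret is logarithmic in the number of requests, and we find the exact worst-case coefficient. For $C\ge2$, almost no distribution has a replica, but every Zipf distribution on at least $2C$ files has one. With Zipf exponent $\beta$, bounded regret then survives exactly when the load is known to within a factor smaller than $2^\beta$. For $\beta\ge1$ we evaluate the coefficient in closed form for large libraries. The effect is much larger when the ranking of the files changes $S$ times in $T$ slots: a replica raises the minimax regret from $O(S\log T)$ to order $\sqrt{ST}$. For Zipf distributions we also determine how this regret scales with the library and cache sizes.
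\end{abstract}

\section{Introduction}

A cache must learn which content is popular from the requests that reach it. When a network routes each request to a node that holds the requested file, the only requests that reach a cache are its hits. Bura et al.~\cite{bura} showed that such partial observation need not be expensive. Their Caching Bandit with Structural Information (CB-SI) algorithm is told the popularity of the $C$th most popular file and the gap to the next one, where $C$ is the cache size. Its regret against the best fixed placement is $O(1)$. Their motivating case is a cache that knows the popularity law, such as the Zipf law seen in web traffic~\cite{breslau}, but does not know which file has which rank.

This guarantee uses a second piece of information. In the model of~\cite{bura}, exactly one request arrives per slot, so the cache can count the misses that it does not see. A cache behind a router need not know the total request rate, and that rate changes over the day. Is it still enough to know the popularity law?

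An example shows the difficulty. Suppose that popularity is proportional to $1/\text{rank}$ and that the cache holds the top $C$ files. Other files now become popular and take the odd ranks, while the total traffic doubles. The cached files fall to ranks $2,4,\dots,2C$, yet each receives exactly as many requests per second as before. The cache has lost half of its hit ratio, and nothing that it observes has changed. Which popularity laws allow this, and what does it cost to guard against it?

\subsection*{Main Results}

In our model a request arrives in slot $t$ with an unknown probability $\rho_t$, called the load. The load is an arbitrary sequence in a known interval $[\rho_-,\rho_+]$, which may be all of $[0,1]$. We call the problem \emph{ambiguous} if some set of $C$ files has the popularities of the top $C$ files divided by a common factor $a>1$ with $a\rho_-\le\rho_+$.

We first consider a fixed ranking, and show that bounded regret is possible if and only if the problem is unambiguous (Theorems~\ref{thm:watch} and~\ref{thm:lower}). When the load is unrestricted, the optimal worst-case regret is $(c^*+o(1))\ln\Lambda_T$. Here $\Lambda_T$ is the expected number of requests and $c^*$ is the value of an explicit linear program. One algorithm meets this bound for every load sequence (Theorem~\ref{thm:audit}), and small constant loads already force it in the limit. Thus an arbitrarily varying load is no worse than an unknown constant one.

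We then study a Zipf law with exponent $\beta$ on $L$ files. It is ambiguous exactly when $L\ge2C$ and $\rho_+\ge2^\beta\rho_-$. For $L\to\infty$ and $C=o(L)$, Theorem~\ref{thm:zipf} gives
\[
c^*=\Theta\big((L/C)^\beta\big)\ \ (\beta<1),\qquad
c^*\sim\frac{L}{C\ln L}\ \ (\beta=1),\qquad
c^*\sim\frac{L}{(2^\beta-1)\zeta(\beta)C^\beta}\ \ (\beta>1).
\]

Finally, we let the ranking change $S$ times. The minimax regret is $O(S\ln T)$ for unambiguous problems, and $\Theta(\sqrt{ST})$ for ambiguous ones when $S=o(T/\ln^2T)$ (Theorems~\ref{thm:track} and~\ref{thm:tracklower}). For Zipf laws with $L\ge4C$ and unrestricted load, the two bounds agree up to a factor that depends only on $\beta$ (Corollary~\ref{cor:zipf}).

\subsection*{Related Work}

Caching with hit-only feedback was treated as a bandit problem in~\cite{blasco}, with logarithmic regret. The bounded regret result of~\cite{bura} is our starting point. Adversarial analyses such as~\cite{bhatt} allow arbitrary requests but observe all of them.

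Bounded regret with reward distributions known up to a permutation goes back to Lai and Robbins~\cite{lr84}. Bubeck, Perchet and Rigollet~\cite{bpr} showed that knowing only the gap between two arms is not enough. Our case $C=1$, $L=2$ is a multiplicative analogue of their example.

For a \emph{constant} load, our model is a structured bandit with a finite-dimensional parameter. The general theory of such problems expresses the optimal logarithmic coefficient as a program over indistinguishable alternatives~\cite{ata,gl,combes}, and gives conditions for bounded regret~\cite{ata,lm}. Our program has this form, and we borrow the strategy of guessing and then testing from~\cite{ata,gl}. That theory does not cover a load with a new unknown parameter in every slot. It also leaves the program to be solved, and here the program has at least $(L-C)!$ constraints whenever a replica exists.

We remove the load by conditioning on the occurrence of a hit, which is the idea behind Cox's partial likelihood~\cite{cox}. Randomization is used to cancel an arbitrary \emph{additive} term in~\cite{green,krish}, where the guarantees are of order $\sqrt T$. A multiplicative load appears in~\cite{wu}, but the learner observes it.

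Garivier and Moulines~\cite{gm} proved a $\sqrt T$ lower bound for unstructured bandits with switches, and we adapt their argument. Restarting after a detected change is standard~\cite{cao}. Zhang, Zhu and Xie~\cite{zzx} obtain order $S\log T$ for regret measured against a known reward threshold, which is close to our unambiguous case. A known popularity law supplies such a threshold when the load is known, but not when it is hidden.

\section{System Model}

The library is $\mathcal L=\{1,\dots,L\}$, the cache holds $C<L$ files, and $\mathcal C=\{1,\dots,C\}$. The algorithm knows a \emph{profile} $w_1>\dots>w_L>0$ with $\sum_r w_r=1$. It does not know the \emph{ranking} $\sigma$, a permutation of $\mathcal L$ under which file $i$ has popularity $\mu_i=w_{\sigma(i)}$. The best hit ratio is $M=w_1+\dots+w_C$.

The \emph{load} is an unknown sequence $\rho_t\in[\rho_-,\rho_+]$ that is fixed in advance. The bounds $0\le\rho_-\le\rho_+\le1$ are known, and $\rho_+>0$. We call the load \emph{unrestricted} if the interval is $[0,1]$. Independently across slots, the request $x(t)$ equals $i$ with probability $\rho_t\mu_i$, and $x(t)=0$ (no request) otherwise. Put $\Lambda_T=\sum_{t\le T}\rho_t$.

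In each slot the algorithm chooses a set $C(t)$ of $C$ files, possibly at random, and then observes $s(t)=x(t)\mathbbm 1\{x(t)\in C(t)\}$. A miss and an empty slot therefore look the same. The case $\rho_-=\rho_+=1$ is the partial observation model of~\cite{bura}. As in that model, changing the placement is free. The regret $R(T)$ is the number of hits lost relative to caching the top $C$ files, so
\[
\E[R(T)]=\sum_{t=1}^T\rho_t\,\E\Big[M-\sum_{i\in C(t)}\mu_i\Big].
\]

\begin{defn}
A \emph{replica} with factor $a>1$ is a sequence of ranks $r_1,\dots,r_C$ with $w_{r_i}=w_i/a$ for all $i\le C$. If there is a replica, $a_0$ denotes the smallest factor of one. The problem is \emph{ambiguous} if there is a replica and $a_0\rho_-\le\rho_+$.
\end{defn}

To measure the cost of ambiguity, let $d(u,v)=u\ln(u/v)-u+v$ for $u,v>0$. This is nonnegative and vanishes only at $u=v$. The log-sum inequality states that $\sum_j d(u_j,v_j)\ge d(\sum_j u_j,\sum_j v_j)$, with equality only if all ratios $u_j/v_j$ agree. For $j>C$ put $\Delta_j=w_C-w_j$, and let $G=\sum_{j>C}\Delta_j$.

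A \emph{decoy} is a ranking $\pi$ for which $\pi(1),\dots,\pi(C)$ is a replica. Write $a_\pi$ for its factor, and $d_j(\pi)=d(w_j,a_\pi w_{\pi(j)})$. Note that $d_j(\pi)=0$ for $j\le C$. Define
\begin{equation}\label{eq:lp}
c(\bar a)=\min\Big\{\sum_{j>C}\eta_j\Delta_j:\ \eta\ge0,\ \ \sum_{j>C}\eta_jd_j(\pi)\ge1\text{ for all decoys with }a_\pi\le\bar a\Big\},
\end{equation}
and set $c^*=c(\infty)$. Without a replica, $c^*=0$.

Suppose that there is a replica, and set $c_0=c(a_0)$. The log-sum inequality gives $\sum_j d_j(\pi)\ge d(1,a_\pi)\ge d(1,a_0)$, so the constant vector $\eta_j=1/d(1,a_0)$ is feasible. Since $\eta=0$ is infeasible,
\begin{equation}\label{eq:U}
0<c_0\le c^*\le U:=\frac{G}{d(1,a_0)}=\frac{G}{a_0-1-\ln a_0}.
\end{equation}
Rescaling a vector $(n_j)\ge0$ until it is feasible shows that, for $\bar a\ge a_0$,
\begin{equation}\label{eq:hom}
c(\bar a)\min_{\pi:\,a_\pi\le\bar a}\ \sum_{j>C}n_jd_j(\pi)\le\sum_{j>C}n_j\Delta_j .
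\end{equation}

Unless stated otherwise, the positive constants $K,\gamma$ and those hidden in $O(\cdot)$ depend only on $w$, $C$ and $\rho_\pm$.

\section{Caching with a Fixed Ranking}

\subsection{CB-Watch Algorithm}

All our algorithms specify a placement by a vector $q\in[0,1]^L$ with $\sum_iq_i=C$. Such a vector is a convex combination of indicators of $C$-element sets. To \emph{play} $q$ is to draw $C(t)$ afresh in every slot with $\P(i\in C(t))=q_i$.

\begin{lem}\label{lem:hit}
Suppose that $q$ is played in slot $t$, and condition on the past observations. Given a hit, the requested file is $i$ with probability $q_i\mu_i/\langle q,\mu\rangle$. The expected regret of the slot equals the probability of a hit times
\[
\kappa(q)=\frac{M-\langle q,\mu\rangle}{\langle q,\mu\rangle}\in[0,1/w_L].
\]
\end{lem}
\begin{proof}
A hit on $i$ has probability $\rho_tq_i\mu_i$, the expected regret is $\rho_t(M-\langle q,\mu\rangle)$, and $w_L\le\langle q,\mu\rangle\le M$.
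\end{proof}

Our algorithms proceed in \emph{steps}. Within a step, $q$ depends only on the number of hits seen in that step. By Lemma~\ref{lem:hit}, we may draw the identities of all hits of a step independently when the step begins. The load then decides only when, and whether, they are revealed. We may also compute expected regret by charging $\kappa(q)$ to each revealed hit. In particular, a step with at most $n$ hits has expected regret at most $n/w_L$.

A \emph{list} is a sequence $F=(f_1,\dots,f_C)$ of distinct files. It is \emph{correct} if $\sigma(f_i)=i$ for all $i$, a \emph{replica list} if these ranks form a replica, and \emph{exposed} otherwise. When $F$ is cached, its hits have distribution $(w_i/M)_{i\le C}$ if and only if $F$ is not exposed. Fix $\delta>0$ such that the hit distribution of every exposed list differs from this one by at least $2\delta$ in some coordinate. We use two kinds of steps.
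\begin{enumerate}
\item $\textsc{Rank}(n)$ plays $q_i=C/L$ for $n$ hits and sorts the files by their hit counts. The first $C$ files become the current list. The step \emph{errs} if its order is not the true ranking.
\item $\textsc{Watch}(n)$ caches the current list for $n$ hits. It rejects the list if the share of some $f_i$ differs from $w_i/M$ by more than $\delta$. If a replica exists but $\rho_+<a_0\rho_-$, it also rejects when the step takes more than $n/\lambda$ slots, where $\lambda=M(\rho_-+\rho_+/a_0)/2$. The step \emph{errs} if it rejects a correct list, accepts an exposed list, or accepts a replica list in an unambiguous problem.
\end{enumerate}

CB-Watch runs steps $k=1,2,\dots$. Step $k$ is $\textsc{Rank}(k)$ if $k=1$ or the previous step rejected its list. Otherwise it is $\textsc{Watch}(k)$.

\begin{thm}\label{thm:watch}
In an unambiguous problem, CB-Watch has $\E[R(T)]=O(1)$, uniformly over rankings and loads.
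\end{thm}

The proof uses the following lemma, which also holds in ambiguous problems.

\begin{lem}\label{lem:steps}
Given any past, $\textsc{Rank}(n)$ and $\textsc{Watch}(n)$ each err with probability at most $Ke^{-\gamma n}$.
\end{lem}
\begin{proof}
The hits of $\textsc{Rank}(n)$ are i.i.d.\ with law $\mu$. An error requires some share to deviate from its mean by at least $\min_r(w_r-w_{r+1})/2$. The hits of $\textsc{Watch}(n)$ are also i.i.d., and its share test misjudges a correct or exposed list only if some share deviates by at least $\delta$. Hoeffding's inequality bounds both probabilities.

The duration test rejects exactly when the first $\lfloor n/\lambda\rfloor$ slots yield fewer than $n$ hits. These slots yield hits independently. The hit probability is at least $\rho_-M>\lambda$ for a correct list, and at most $\rho_+M/a_0<\lambda$ for a replica list. Hoeffding's inequality applies again.
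\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:watch}]
Suppose that steps $k-2$ and $k-1$ do not err. Step $k-2$ either leaves a correct list in place or rejects an incorrect one. Step $k-1$ then keeps or produces the correct list. Hence step $k$ watches the correct list and has no regret. By Lemma~\ref{lem:steps},
\[
\E[R(T)]\le\frac1{w_L}\Big(3+\sum_{k\ge3}2kKe^{-\gamma(k-2)}\Big)<\infty.\qedhere
\]
\end{proof}

\subsection{A Lower Bound}

Call an algorithm \emph{uniformly good} if $\E[R(T)]=o(\Lambda_T^\alpha)$ for every $\alpha>0$, every ranking, and every load with $\Lambda_T\to\infty$.

\begin{thm}\label{thm:lower}
Suppose that there is a replica, and let $a_0\le\bar a<\infty$. Consider any ranking, and any load with $\Lambda_T\to\infty$ and $\bar a\rho_t\le\rho_+$ for all large $t$. Every uniformly good algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\E[R(T)]}{\ln\Lambda_T}\ge\Big(1-\bar aM\limsup_{t\to\infty}\rho_t\Big)\,c(\bar a).
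\]
\end{thm}

\begin{remark}\label{rem:lower}
In an ambiguous problem, take $\bar a=a_0$ and $\rho_t=\rho_+/a_0$. The bound is $(1-\rho_+M)c_0>0$, so no algorithm has bounded regret for all rankings and loads. If $\rho_-=0$, take $\bar a$ to be the largest factor of a replica. The bound is then $c^*$ whenever $\rho_t\to0$ and $\Lambda_T\to\infty$, and it is $(1-O(\rho))c^*$ for a small constant load $\rho$.
\end{remark}

We first bound the information carried by one slot.

\begin{lem}\label{lem:kl}
Let $\pi$ be any ranking, $a\ge1$ and $a\rho\le1$. Suppose that the set $B$ is cached. The Kullback--Leibler divergence of the law of $s(t)$ under ranking $\id$ and load $\rho$, relative to its law under ranking $\pi$ and load $a\rho$, is at most
\[
\frac{\rho}{1-a\rho M}\sum_{j\in B}d(w_j,aw_{\pi(j)}).
\]
\end{lem}
\begin{proof}
We may assume $\rho>0$. Let $I=\rho\sum_{j\in B}d(w_j,aw_{\pi(j)})$, and let $u,v$ be the two hit probabilities. Both are at most $z=a\rho M<1$. The divergence equals $I+d(1-u,1-v)$. By Taylor's theorem, $d(x,y)=(x-y)^2/(2\xi)$ for some $\xi$ between $x$ and $y$. Together with the log-sum inequality, this gives
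\[
d(1-u,1-v)\le\frac{(u-v)^2}{2(1-z)}\le\frac{z}{1-z}\,d(u,v)\le\frac{z}{1-z}\,I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Relabel the files so that $\sigma=\id$, and put $n_j=\sum_{t\le T}\rho_t\P(j\in C(t))$. Each cached file $j>C$ displaces a file of popularity at least $w_C$, so
\begin{equation}\label{eq:cost}
\E[R(T)]\ge\sum_{j>C}n_j\Delta_j .
\end{equation}
Choose $t_0$ such that $\rho'=\sup_{t>t_0}\rho_t$ satisfies $\bar a\rho'\le\rho_+$. Fix a decoy $\pi$ with $a_\pi\le\bar a$. Let $\mathbb Q$ be the law under ranking $\pi$, with load $\rho_t$ for $t\le t_0$ and $a_\pi\rho_t$ afterwards. This load lies in $[\rho_-,\rho_+]$. Let $D_T$ be the divergence of $\P$ relative to $\mathbb Q$ on the placements and observations up to time $T$. The chain rule and Lemma~\ref{lem:kl} give
\begin{equation}\label{eq:chain}
D_T\le O(t_0)+\frac{1}{1-\bar a\rho'M}\sum_{j>C}n_jd_j(\pi).
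\end{equation}

Let $E$ be the event $\sum_{t\le T}\rho_t\mathbbm 1\{C(t)\ne\mathcal C\}\ge\Lambda_T/2$. The expected regret under $\P$ is at least $\Delta_{C+1}\Lambda_T\P(E)/2$. Under $\mathbb Q$ it is at least $M(1-1/a_\pi)\Lambda_T\mathbb Q(E^c)/2$. Since the algorithm is uniformly good, $\P(E)+\mathbb Q(E^c)=o(\Lambda_T^{\alpha-1})$ for all $\alpha>0$.

The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{ls} states that $\P(E)+\mathbb Q(E^c)\ge e^{-D_T}/2$. Hence $D_T\ge(1-o(1))\ln\Lambda_T$ for each of the finitely many decoys with $a_\pi\le\bar a$. Combining \eqref{eq:chain}, \eqref{eq:hom} and \eqref{eq:cost} gives
\[
\E[R(T)]\ge(1-\bar a\rho'M-o(1))\,c(\bar a)\ln\Lambda_T.
\]
Now let $t_0\to\infty$.
\end{proof}

\subsection{CB-Audit Algorithm}

We now attain the coefficient $c^*$ with no assumption on the load. The algorithm guesses a ranking and then audits the guess, exploring at a rate that decays with the number of hits.

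Let $\eta$ solve \eqref{eq:lp} for $\bar a=\infty$. Put $\ell_m=\ln(m+2)$ and $m_0=2\sum_{j>C}(\eta_j+1)$. Label the files by their guessed ranks. While waiting for its $m$th hit $y_m$, an audit plays
\[
q^m_i=1\ \ (i<C),\qquad q^m_j=\frac{M(\eta_j+\ell_m^{-1/4})}{m+m_0}\ \ (j>C),\qquad q^m_C=1-\sum_{j>C}q^m_j\ge\frac12 .
\]
If the true ranking in these labels is $\pi$, the hits $y_m$ are independent with laws $p^m_\pi(i)=q^m_iw_{\pi(i)}/\sum_kq^m_kw_{\pi(k)}$. For $\pi\ne\id$ define
\[
Z_m(\pi)=\sum_{k=1}^m\ln\frac{p^k_{\id}(y_k)}{p^k_\pi(y_k)},\qquad
g_m(\pi)=\begin{cases}\ln(m\ell_m^2)&\text{if }\pi(\mathcal C)\ne\mathcal C,\\ \ln\ell_m&\text{if }\pi(\mathcal C)=\mathcal C.\end{cases}
\]
Choose $n_0$ so that $\textsc{Rank}(n_0)$ errs with probability at most $1/2$, and choose $b$ as in Lemma~\ref{lem:audit} below.

\begin{algorithm}
\caption{CB-Audit}
\begin{algorithmic}
\FOR{epoch $=1,2,\dots$}
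\STATE Run $\textsc{Rank}(n_0)$ and label the files in the resulting order
\FOR{$m=1,2,\dots$}
\STATE Play $q^m$ until the next hit $y_m$
\STATE End the epoch if $Z_m(\pi)<g_m(\pi)-b$ for some $\pi\ne\id$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:audit}
For every $\epsilon>0$ there is a constant $K_\epsilon$ such that, for all rankings, loads and horizons, CB-Audit satisfies
\[
\E[R(T)]\le(c^*+\epsilon)\ln(1+\Lambda_T)+K_\epsilon .
\]
\end{thm}

\begin{remark}
By Remark~\ref{rem:lower}, the coefficient $c^*$ cannot be improved when the load is unrestricted. CB-Audit ignores the arrival times of its hits, whereas the lower bound allows their use. Since CB-Audit tests every permutation, we present it to establish the coefficient and do not claim that it is practical.
\end{remark}

Let $\tau$ be the value of $m$ at which an audit ends.

\begin{lem}\label{lem:audit}
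(a) If the true ranking is $\pi\ne\id$, then $\P(\tau>m)\le e^{b-g_m(\pi)}$. (b) For a sufficiently large constant $b$, if the true ranking is $\id$, then $p:=\P(\tau=\infty)\ge1/2$.
\end{lem}
\begin{proof}
Under $\pi$ we have $\E[e^{Z_m(\pi)}]=1$, so (a) is Markov's inequality.

For (b), we show that $Z_m(\pi)-g_m(\pi)\to\infty$ almost surely for each $\pi\ne\id$. The infimum of these differences over $m$ and $\pi$ is then almost surely finite, which gives (b). The increments $\xi_m$ of $Z_m(\pi)$ are independent and bounded in absolute value by $2\ln(w_1/w_L)$.

Suppose first that $(w_{\pi(i)})_{i\le C}$ is not proportional to $(w_i)_{i\le C}$. Since $q^m$ tends to the indicator of $\mathcal C$, the mean $\E[\xi_m]$ tends to the divergence between two different distributions on $\mathcal C$. By the strong law, $Z_m(\pi)$ grows linearly.

Otherwise there is $a\ge1$ such that $v_i=aw_{\pi(i)}$ equals $w_i$ for all $i\le C$. Then
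\[
\xi_m=\ln\frac{w_{y_m}}{v_{y_m}}+\ln\Big(1+\frac{\sum_{j>C}q^m_j(v_j-w_j)}{\langle q^m,w\rangle}\Big).
\]
The first term vanishes unless $y_m>C$, an event of probability $O(1/m)$. The second term is $O(1/m)$. Also $\langle q^m,w\rangle=M-O(1/m)$. Therefore
\[
\E[\xi_m]=\frac1m\sum_{j>C}(\eta_j+\ell_m^{-1/4})\,d(w_j,v_j)+O(m^{-2}),\qquad \E[\xi_m^2]=O(1/m).
\]
Since $\sum_m\E[\xi_m^2]/\ell_m^{4/3}<\infty$, Kolmogorov's strong law gives $Z_m(\pi)-\E[Z_m(\pi)]=o(\ell_m^{2/3})$ almost surely. Thus
\[
Z_m(\pi)=\Big(\sum_{j>C}\eta_jd(w_j,v_j)\Big)\ln m+\Big(\frac43\sum_{j>C}d(w_j,v_j)+o(1)\Big)\ell_m^{3/4}.
\]
The second sum is positive, because $v=w$ would force $a=1$ and $\pi=\id$. If $a>1$, then $\pi$ is a decoy and the first sum is at least $1$. If $a=1$, then $\pi(\mathcal C)=\mathcal C$ and $g_m(\pi)=\ln\ell_m$. In both cases $Z_m(\pi)-g_m(\pi)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
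CB-Audit depends only on the identities of its hits, so we may generate its whole infinite hit sequence without reference to the load. Let $r(n)$ be the expected total charge of the first $n$ hits.

Let $\theta\ge1/2$ be the probability that a guess is right. The epochs are i.i.d.\ up to the first infinite one. By Lemma~\ref{lem:audit}, an epoch is infinite with probability $\theta p$. By Wald's identity, $r(n)$ is at most $1/(\theta p)$ times the expected charge of one epoch whose audit is cut off after $n$ hits.

The \textsc{Rank} step of this epoch costs $O(1)$. Its audit falls into one of three cases, according to the true ranking $\pi$ in the guessed labels.
\begin{itemize}
\item If $\pi(\mathcal C)\ne\mathcal C$, then $\E[\tau]\le1+\sum_me^b/(m\ell_m^2)<\infty$. The expected charge is $O(1)$.
\item If $\pi(\mathcal C)=\mathcal C$ and $\pi\ne\id$, then $\kappa(q^m)=O(1/m)$ and $\P(\tau\ge m)\to0$. The expected charge is $o(\ln n)$.
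\item If $\pi=\id$, then $\kappa(q^m)=\sum_{j>C}q^m_j\Delta_j/\langle q^m,w\rangle=(c^*+o(1))/m$ and $\P(\tau\ge m)\to p$. The expected charge is $(pc^*+o(1))\ln n$.
\end{itemize}
The last case has probability $\theta$, so $r(n)\le(c^*+o(1))\ln n$.

The number $N$ of requests in $T$ slots has mean $\Lambda_T$ and variance at most $\Lambda_T$, and at most $N$ hits are revealed. Take $n=\lceil2\Lambda_T\rceil+1$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$, applied with $x=N-\Lambda_T$ and $y=n-\Lambda_T$, gives $\E[(N-n)_+]\le1/4$. Hence $\E[R(T)]\le r(n)+1/(4w_L)$.
\end{proof}

\subsection{Zipf Profiles}

Let $w_r=r^{-\beta}/\sum_{k\le L}k^{-\beta}$ with $\beta>0$. The condition for a replica says that $r_i/i$ is a constant greater than $1$, and this constant is the integer $r_1$. The replicas are therefore $(k,2k,\dots,Ck)$ for integers $2\le k\le L/C$. One exists exactly when $L\ge2C$, and then $a_0=2^\beta$.

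\begin{thm}\label{thm:zipf}
(a) For every $\beta>0$ and $L\ge4C$,
\[
\frac{a_0-1}{2a_0^2}\,Lw_C\le c_0\le c^*\le U\le\frac{Lw_C}{a_0-1-\ln a_0}.
\]
(b) Fix $\beta\ge1$. If $L\to\infty$ and $C=o(L)$, then $c_0\sim c^*\sim Lw_C/(2^\beta-1)$.
\end{thm}

\begin{remark}
Evaluating the normalizing sum in $w_C$ gives the three regimes stated in the introduction. The bound $U$ corresponds to sampling the uncached files uniformly and using only their total traffic. At $\beta=1$ this loses a factor $1/(1-\ln2)\approx3.26$ in the limit. The proof of (b) samples a small group of leading files more heavily. A hard decoy must then nearly match the traffic of that group. It has to put its extra traffic on files that normally receive almost none, where that traffic is easy to detect.
\end{remark}

\begin{proof}
(a) The upper bounds follow from \eqref{eq:U} and $G\le Lw_C$. For the lower bound, let $m=\lfloor L/2\rfloor\ge2C$. Set $\pi(j)=2j$ for $j\le m$, and assign the odd ranks to the files $j>m$ uniformly at random. This is a decoy with factor $a_0$, and $d_j(\pi)=0$ for $j\le m$.

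For $j>m$ we have $\pi(j)<2j$. Hence $a_0w_{\pi(j)}>w_j$, which gives $d_j(\pi)\le a_0w_{\pi(j)}$. Thus $\E[d_j(\pi)]\le a_0/(L-m)\le2a_0/L$. Averaging the constraints of \eqref{eq:lp} shows that every feasible $\eta$ has $\sum_{j>m}\eta_j\ge L/(2a_0)$. For these $j$ we have $\Delta_j\ge w_C-w_{2C}=(1-1/a_0)w_C$, and (a) follows.

(b) Fix $\epsilon\in(0,1/2)$ and let $m=\lfloor\epsilon^2L\rfloor$, which exceeds $C$ for large $L$. Since $\beta\ge1$, we have $Lw_L\to0$. The ratio $w_m/w_L$ stays bounded, so $Lw_m\to0$ and $W:=\sum_{j>m}w_j\to0$.

For the upper bound we use $d(u,v)=\max_{x>0}\{u\ln x+(1-x)v\}$. The value $x=1-\epsilon(1-\epsilon)$ satisfies $-\ln x\le(1-x)/x\le\epsilon$. This value and $x=\epsilon$ give, respectively,
\[
\epsilon^{-1}d(u,v)\ge(1-\epsilon)v-u,\qquad d(u,v)\ge(1-\epsilon)v-u\ln(1/\epsilon).
\]
Put $n_j=1/\epsilon$ for $j\le m$ and $n_j=1$ for $j>m$. Apply the first inequality for $j\le m$ and the second for $j>m$. For every decoy,
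\[
\sum_{j>C}n_jd_j(\pi)=\sum_{j=1}^Ln_jd_j(\pi)\ge(1-\epsilon)a_0-1-W\ln(1/\epsilon).
\]
The right side has a positive limit because $a_0\ge2$. Also $\sum_{j>C}n_j\Delta_j\le(1+\epsilon)Lw_C$. By \eqref{eq:hom},
\[
\limsup\frac{c^*}{Lw_C}\le\frac{1+\epsilon}{(1-\epsilon)a_0-1}.
\]

For the lower bound, set $\pi(j)=2j$ for $j\le m$ and assign all remaining ranks uniformly at random. Then $d_j(\pi)=0$ for $j\le m$, and $\sum_{j>m}a_0w_{\pi(j)}=a_0-1+W$. For $j>m$,
\[
d_j(\pi)\le a_0w_{\pi(j)}+w_m\ln(w_m/w_L),\qquad\text{so}\qquad
\E[d_j(\pi)]\le\frac{a_0-1+o(1)}{(1-\epsilon^2)L}.
\]
For these $j$ we have $\Delta_j\ge w_C(1-(C/m)^\beta)=(1-o(1))w_C$. Averaging the constraints gives $\liminf c_0/(Lw_C)\ge(1-\epsilon^2)/(a_0-1)$. Since $c_0\le c^*$, letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Caching with a Changing Ranking}

We now let the ranking change at most $S\ge1$ times in $T\ge2$ slots. The rankings and change times are fixed in advance, and the algorithm knows $S$ and $T$. Regret is measured against the current top $C$ files. Let $R^*(T,S)$ be the infimum over algorithms of the worst expected regret over such rankings and all loads.

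\subsection{CB-Track Algorithm}

In an ambiguous problem, a change can turn the correct list into a replica list without any effect on \textsc{Watch}. We therefore add a third kind of step, a truncated sequential probability ratio test~\cite{wald}.

Fix a small $\epsilon>0$. The step $\textsc{Probe}(n)$ plays $q_{f_i}=1$ for $i<C$, $q_j=\epsilon$ for $j\notin F$, and $q_{f_C}=1-(L-C)\epsilon$. Suppose that $F$ is correct ($a=1$) or a replica list with factor $a$. Then a hit falls outside $F$ with probability
\[
\psi(a)=\frac{\epsilon(a-M)}{M-\epsilon(L-C)w_C+\epsilon(a-M)},
\]
which increases with $a$. Record for each hit whether it falls outside $F$. Let $V_k$ be the log-likelihood ratio of $\mathrm{Bernoulli}(\psi(a_0))$ against $\mathrm{Bernoulli}(\psi(1))$ for the first $k$ records. The step accepts $F$ as soon as $V_k\le-1$, and rejects $F$ if this has not happened after $n$ hits.

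We take $\epsilon$ from Lemma~\ref{lem:probe} below. We take $n=O(\ln T)$ large enough that the bounds $Ke^{-\gamma n}$ in Lemmas~\ref{lem:steps} and~\ref{lem:probe} are at most $T^{-2}$. In an ambiguous problem let $h=\lceil\sqrt{UT/(2SM)}\,\rceil$. Otherwise let $h=\infty$, so that no probe is run.

\begin{algorithm}
\caption{CB-Track}
\begin{algorithmic}
\LOOP
\STATE Run $\textsc{Rank}(n)$ to obtain a list $F$
\REPEAT
\STATE Run $\textsc{Watch}(n)$
\IF{$F$ was accepted and at least $h$ slots have passed since the last probe ended (or since time $0$, if there was none)}
\STATE Run $\textsc{Probe}(n)$
\ENDIF
\UNTIL{$F$ is rejected}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:track}
In an unambiguous problem, CB-Track has $\E[R(T)]=O(S\ln T)$. In an ambiguous problem,
\[
\E[R(T)]\le\sqrt{8UMST}+O(S\ln T).
\]
\end{thm}

The next lemma shows that probing a correct list has a cost that does not grow with $n$. This keeps logarithms out of the leading term.

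\begin{lem}\label{lem:probe}
For a sufficiently small constant $\epsilon$, the following hold under a fixed ranking, given any past. On a correct list, $\textsc{Probe}(n)$ has expected regret at most $U$ and rejects with probability at most $Ke^{-\gamma n}$. On a replica list, it accepts with probability at most $1/e$.
\end{lem}
\begin{proof}
On a correct list, the increments of $V_k$ are i.i.d., bounded, and at least $-O(\epsilon)$. Their mean is $-I$, where
\[
I=d\big(\psi(1),\psi(a_0)\big)+d\big(1-\psi(1),1-\psi(a_0)\big)=\frac{\epsilon}{M}\,d(1-M,a_0-M)+O(\epsilon^2).
\]
Rejection requires $V_n>-1$, which is exponentially unlikely by Hoeffding's inequality.

By Wald's identity, the expected number of hits is at most $(1+O(\epsilon))/I$. Each hit is charged $\kappa(q)=\epsilon G/(M-\epsilon G)$. As $\epsilon\to0$, the product tends to $G/d(1-M,a_0-M)$. This is strictly less than $U$, because the log-sum inequality gives $d(1-M,a_0-M)+d(M,M)>d(1,a_0)$.

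On a replica list with factor $a$, each hit multiplies $e^{-V_k}$ by an independent factor with mean
\[
\psi(a)\frac{\psi(1)}{\psi(a_0)}+(1-\psi(a))\frac{1-\psi(1)}{1-\psi(a_0)}.
\]
This equals $1$ at $a=a_0$ and decreases with $a$. So $e^{-V_k}$ is a nonnegative supermartingale starting at $1$, and it reaches $e$ with probability at most $1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Divide time into at most $S+1$ segments of constant ranking, and consider one of length $\ell$. Its regret is unchanged if its ranking is continued forever, so Lemmas~\ref{lem:steps} and~\ref{lem:probe} apply to every step that begins in it. Call these steps \emph{fresh}.

A fresh step \emph{fails} if it errs, or if it is a probe that rejects a correct list. There are at most $\ell$ fresh steps, so a failure has probability at most $\ell/T^2$. The slots of the segment after a failure thus contribute at most $\ell/T$ to the expected regret. Over all segments this is at most $1$.

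It remains to count the steps that begin before any fresh step has failed. Each has conditional expected regret at most $b_n=n/w_L$. At most one step is in progress when the segment begins. At most one fresh \textsc{Rank} step is counted, since without a failure its list is correct and is never rejected. Fresh \textsc{Watch} steps on a correct list cost nothing. Fresh probes on a correct list cost at most $U$ each, and there are at most $T/h$ probes in the whole horizon.

All other counted steps use a single incorrect list. This list was either current when the segment began or produced by the step then in progress, so the first segment has no such steps. If the list is exposed, or the problem is unambiguous, its first fresh \textsc{Watch} either rejects it or fails. At most one fresh probe comes before that, and the cost is at most $2b_n$.

Otherwise the list is a replica list in an ambiguous problem. Group its fresh steps into cycles, each consisting of consecutive \textsc{Watch} steps and the probe that follows them, if any. All \textsc{Watch} steps of a cycle but the last occupy fewer than $h$ slots together, and a slot costs at most $M$. So a cycle costs at most $Mh+2b_n$ in conditional expectation. A further cycle occurs only if the probe accepts. The expected number of cycles is therefore at most $1/(1-1/e)<2$.

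Adding these contributions gives
\[
\E[R(T)]\le\frac{UT}{h}+2SMh+6(S+1)b_n+1,
\]
where the first two terms are absent in an unambiguous problem. Substituting $h$ proves the theorem.
\end{proof}

\subsection{A Lower Bound}

\begin{thm}\label{thm:tracklower}
In an ambiguous problem, put $c'=(1-\rho_+M)c_0$ and $g=\rho_+M(1-1/a_0)$. There is a constant $T_0$ such that, whenever $T\ge T_0S$,
\[
R^*(T,S)\ge\tfrac13\sqrt{c'g\,ST}.
\]
\end{thm}
\begin{proof}
Fix an algorithm. Take $B=\lceil S/2\rceil$ consecutive blocks of $n=\lfloor T/B\rfloor$ slots. In each block, mark $J=\lfloor n/h\rfloor$ consecutive intervals of $h=\lceil\sqrt{nc'/g}\,\rceil$ slots. Below, $o(1)$ refers to $T/S\to\infty$ and is uniform over algorithms.

The \emph{base} environment has ranking $\id$ and load $\rho=\rho_+/a_0$, which is allowed because the problem is ambiguous. We fix the environment one block at a time. Suppose that the earlier blocks are fixed, and run the base environment in the next one. If each of its $J$ intervals has expected regret at least $c'/2$, keep it. The block then costs at least $Jc'/2=(\frac12-o(1))\sqrt{nc'g}$.

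Otherwise, some interval $\mathcal I$ has expected regret less than $c'/2$. Put $n_j=\rho\sum_{t\in\mathcal I}\P(j\in C(t))$. As in \eqref{eq:cost}, $\sum_{j>C}n_j\Delta_j<c'/2$. By \eqref{eq:hom}, some decoy $\pi$ with factor $a_0$ satisfies
\[
\sum_{j>C}n_jd_j(\pi)\le\frac{c'}{2c_0}=\frac{1-\rho_+M}{2}.
\]
Switch to ranking $\pi$ and load $\rho_+$ from the start of $\mathcal I$ to the end of the block. By Lemma~\ref{lem:kl} and the chain rule, the divergence between the base and switched histories up to the end of $\mathcal I$ is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\Phi\in[0,1]$ be the fraction of slots in $\mathcal I$ with $C(t)=\mathcal C$. In the base environment, $\rho\Delta_{C+1}h(1-\E[\Phi])\le c'/2$, so $\E[\Phi]=1-o(1)$. In the switched environment the mean of $\Phi$ is therefore at least $\frac12-o(1)$. There, each slot with $C(t)=\mathcal C$ costs $g$. So the block again costs at least $(\frac12-o(1))\sqrt{nc'g}$.

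Leftover slots keep the last ranking and load. The construction uses at most $2B-1\le S$ changes of ranking, and its expected regret is at least
\[
B\big(\tfrac12-o(1)\big)\sqrt{nc'g}\ge\Big(\frac1{2\sqrt2}-o(1)\Big)\sqrt{c'g\,ST}.
\]
Since $1/(2\sqrt2)>1/3$, the theorem follows.
\end{proof}

\begin{remark}
An approximate replica has the same effect over a long range of horizons. Suppose that the known profile is $w'$, with $\max_r|w'_r-w_r|\le\epsilon$, and run the proof with the decoys and constants of $w$. The gaps and the terms $j>C$ of Lemma~\ref{lem:kl} change by $O(\epsilon)$, and $\sum_{j>C}n_j=O(1)$. The terms $j\le C$ become $O(\epsilon^2)$. The divergence is thus at most $\frac12+O(\epsilon)+O(h\epsilon^2)$, where $h=O(\sqrt{T/S})$. Because of the slack between $1/3$ and $1/(2\sqrt2)$, the same bound holds for $T_0\le T/S\le\gamma\epsilon^{-4}$, with suitable constants $T_0$ and $\gamma$.
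\end{remark}

\begin{cor}\label{cor:zipf}
Fix a Zipf profile with $L\ge4C$, and let the load be unrestricted. If $T/(S\ln^2T)\to\infty$, then, with $a_0=2^\beta$, eventually
\[
\frac{a_0-1}{6\sqrt{2a_0^3}}\le\frac{R^*(T,S)}{\sqrt{Lw_CM\,ST}}\le\sqrt{\frac{8}{a_0-1-\ln a_0}}+o(1).
\]
\end{cor}
\begin{proof}
The upper bound follows from Theorems~\ref{thm:track} and~\ref{thm:zipf}(a). For the lower bound, restrict the load to $[0,1/2]$, which cannot increase $R^*$. Then $c'\ge c_0/2$ and $g=M(1-1/a_0)/2$ in Theorem~\ref{thm:tracklower}. Now apply Theorem~\ref{thm:zipf}(a).
\end{proof}

\section{Examples}

We illustrate the results on several profiles, with unrestricted load throughout.

\subsubsection{A small Zipf library}
Let $\beta=1$ and $C=2$. With $L=3$ there is no replica, and regret is bounded. With $L=4$ there are two decoys, $(2,4,1,3)$ and $(2,4,3,1)$. The value of \eqref{eq:lp} is unchanged by rescaling $w$, so take $w=(1,\frac12,\frac13,\frac14)$. With coefficients rounded, we minimize $\eta_3/6+\eta_4/4$ subject to
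\[
1.069\,\eta_3+0.171\,\eta_4\ge1,\qquad 0.102\,\eta_3+1.230\,\eta_4\ge1 .
\]
Both constraints are tight at the optimum, and $c^*\approx0.32$.

\subsubsection{Generic profiles}
If $C=1$, every rank other than the first is a replica. If $C\ge2$, a replica requires $w_1w_{r_2}=w_2w_{r_1}$ for some $2\le r_1<r_2$. Hence Lebesgue-almost every profile has none.

\subsubsection{Geometric profiles}
If $w_r\propto z^r$ with $0<z<1$, then $(2,\dots,C+1)$ is a replica for every $L>C$, and $a_0=1/z$.

\subsubsection{Zipf--Mandelbrot profiles}
Let $w_r\propto(r+\nu)^{-\beta}$ with $\nu\ge0$, and let $C\ge2$. A replica satisfies $r_i+\nu=k(i+\nu)$ for some $k>1$. Then $k=r_2-r_1$ and $(k-1)\nu$ must both be integers. For irrational $\nu$ there is no replica. For $\nu=x/y$ in lowest terms, one exists exactly when $L\ge(y+1)C+x$, and then $a_0=(y+1)^\beta$.

\section{Conclusion}

We asked whether a known popularity law can make up for partial observation when the cache cannot count its misses. It can, unless the top of the law has a scaled copy that the uncertainty in the load can disguise. For a fixed ranking and unrestricted load, we found the exact logarithmic cost of such a copy. For a changing ranking, the copy raises regret from logarithmic to square-root order. Zipf laws contain such copies, and a load estimate whose range spans a factor less than $2^\beta$ removes the problem.

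Several questions remain. For $\beta<1$ we determined the order of $c^*$ in $L$ and $C$, but not its limiting constant. Our tracking bounds assume that $S$ is known and match only up to a constant factor. We also did not optimize the lower-order terms, which can dominate at short horizons.

\begin{thebibliography}{99}
\bibitem{bura} A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland-Tremblay, ``Learning to cache and caching to learn: Regret analysis of caching algorithms,'' arXiv:2004.00472, 2020.
\bibitem{breslau} L. Breslau, P. Cao, L. Fan, G. Phillips, and S. Shenker, ``Web caching and Zipf-like distributions: Evidence and implications,'' in \emph{Proc. IEEE INFOCOM}, 1999.
\bibitem{blasco} P. Blasco and D. G\"und\"uz, ``Learning-based optimization of cache content in a small cell base station,'' in \emph{Proc. IEEE ICC}, 2014.
\bibitem{bhatt} R. Bhattacharjee, S. Banerjee, and A. Sinha, ``Fundamental limits on the regret of online network-caching,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2020.
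\bibitem{lr84} T. L. Lai and H. Robbins, ``Optimal sequential sampling from two populations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 81, pp. 1284--1286, 1984.
\bibitem{bpr} S. Bubeck, V. Perchet, and P. Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' in \emph{Proc. COLT}, 2013.
\bibitem{ata} R. Agrawal, D. Teneketzis, and V. Anantharam, ``Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space,'' \emph{IEEE Trans. Automat. Control}, vol. 34, no. 3, 1989.
\bibitem{gl} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol. 35, no. 3, 1997.
\bibitem{combes} R. Combes, S. Magureanu, and A. Prouti\`ere, ``Minimal exploration in structured stochastic bandits,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{lm} T. Lattimore and R. Munos, ``Bounded regret for finite-armed structured bandits,'' in \emph{Proc. NeurIPS}, 2014.
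\bibitem{cox} D. R. Cox, ``Partial likelihood,'' \emph{Biometrika}, vol. 62, no. 2, 1975.
\bibitem{green} K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja, ``Action centered contextual bandits,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{krish} A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, ``Semiparametric contextual bandits,'' in \emph{Proc. ICML}, 2018.
\bibitem{wu} H. Wu, X. Guo, and X. Liu, ``Adaptive exploration-exploitation tradeoff for opportunistic bandits,'' in \emph{Proc. ICML}, 2018.
\bibitem{gm} A. Garivier and E. Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{Proc. ALT}, 2011.
\bibitem{cao} Y. Cao, Z. Wen, B. Kveton, and Y. Xie, ``Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{zzx} Y. Zhang, R. Zhu, and Q. Xie, ``On the peril of (even a little) nonstationarity in satisficing regret minimization,'' arXiv:2603.18514, 2026.
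\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{wald} A. Wald, \emph{Sequential Analysis}. Wiley, 1947.
\end{thebibliography}

\end{document}
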